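# Exact stability of approximate message passing for nonconvex sparse regularization with non-Gaussian bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate message passing (AMP) for linear regression with the smoothly clipped absolute deviation (SCAD) penalty and related penalties. Sakata and Xu argued heuristically that, for a Gaussian basis, the fixed point of AMP is stable exactly when the de Almeida–Thouless (AT) condition holds. We prove a corrected, finite-size form of this statement for every basis with i.i.d. entries of finite fourth moment. Suppose that the AT condition holds and that density evolution converges to a linearly stable point. Then, with high probability and at fixed system size, AMP converges geometrically to an exact local minimizer, at an explicit rate that does not depend on the law of the entries. In the model of Sakata and Xu we determine the stability region for every damping factor. The AT line is the exact threshold for sufficiently damped AMP, whereas undamped AMP is unstable in part of the replica symmetric phase.

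## 1. Introduction

Penalized least squares is a standard tool for selecting variables in high dimension. Nonconvex penalties such as SCAD [2] and the minimax concave penalty (MCP) [3] remove the bias that the $\ell_1$ penalty puts on large coefficients. The price is that convexity no longer guarantees the convergence of an algorithm.

Sakata and Xu [1] derived an AMP algorithm for SCAD and linearized it at a fixed point. Following Kabashima [5], they treated the perturbations as uncorrelated and found that stability is equivalent to the AT condition [4]. They expected the same for non-Gaussian matrices. A proof must control all perturbations. These include perturbations correlated with the fixed point, and perturbations carried by a few coordinates, to which no central limit theorem applies.

### 1.1 Overview of earlier results

For Gaussian matrices, density evolution is rigorous for any fixed number of steps [6, 7, 9]. It shows that AMP approaches the LASSO solution when the dimension tends to infinity before the number of steps [8]. In the same double limit, Vilucchio et al. [14] proved replica symmetric formulas for a class of nonconvex problems. Finite-sample results cover about $\log N/\log\log N$ steps [10], and up to $N/\mathrm{polylog}\,N$ steps [11]. The universality theorems [12, 13] cover a fixed or slowly growing number of steps. None of these results gives convergence at fixed $N$.

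The closest results at fixed $N$ are those of Celentano, Fan and Mei [15], for $\mathbb Z_2$-synchronization with Gaussian noise and a smooth denoiser. They prove local stability, and convergence from a spectral start when the signal is strong. For the LASSO, Ma et al. [18] prove local stability of a modified AMP. They also deduce stability of the original algorithm, by treating the selected columns as an i.i.d. matrix. Section 5 shows that this last conclusion can fail.

### 1.2 Our main contributions

- We prove geometric convergence of AMP, over all iterations at fixed $N$, to an exact local minimizer (Theorem 1, Sections 3 and 4). The algorithm keeps its data-dependent, discontinuous Onsager coefficient. The result covers SCAD, MCP and $\ell_1$, with or without a true signal.
- The entries of the matrix need only a finite fourth moment, the classical condition under which its norm stays bounded. In particular, density evolution is universal uniformly in time.
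- In the model of [1], we find the exact stability condition for each damping factor. It consists of the AT condition and one further inequality (Theorem 2, Section 5).

We borrow several tools. Conditioning on the iterates is due to [6, 7]. Using it to study a neighbourhood of the iterates, through approximate isometries, follows Celentano [16]. The primal–dual form of AMP is from [17, 18]. We use the comparison of Gaussian matrices with free operators from [19, 20], and our bound on free products is in the spirit of Haagerup's inequality [26]. The Lindeberg argument for extrema follows Chatterjee [21]. Separating large coordinates from small ones in a universality proof appears in Oymak and Tropp [22].

## 2. Problem settings

Let $M/N\to\alpha\in(0,\infty)$ and $y=Ax^\circ+w$. The entries of $\sqrt M A\in\mathbb R^{M\times N}$ are i.i.d. with a fixed law of mean zero, variance one and finite fourth moment. The entries of $w$ are i.i.d. with second moment $\sigma^2>0$. The signal and the starting point form i.i.d. square-integrable pairs $(x_i^\circ,x^0_i)\sim(X,X^0)$. These three sources of randomness are independent. The model of [1] has $X=0$ and Gaussian $A,w$.

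The objective is
$$\mathcal E(x)=\tfrac12\sum_\mu(y-Ax)_\mu^2+\sum_iJ(x_i).$$
The penalty $J$ is even and continuous. On $(0,\infty)$, its derivative is continuous, nonnegative, nonincreasing and piecewise linear with finitely many pieces, and $J'(0+)=\lambda>0$. Put $s_{\max}=1/\sup(-J'')$. For SCAD,
$$J'(x)=\min\{\lambda,\ (a\lambda-x)_+/(a-1)\},\qquad s_{\max}=a-1.$$
A point $x$ is *stationary* if $A^{\mathsf T}(y-Ax)\in\partial J(x)$ coordinatewise, where $\partial J(0)=[-\lambda,\lambda]$.

For $0<s<s_{\max}$, the denoiser is
$$\eta(R;s)=\arg\min_x\{(x-R)^2/(2s)+J(x)\}.$$
It is continuous and piecewise linear in $R$. Its slope $\eta'$ is $0$ for $|R|<s\lambda$, and is $1/(1+sJ'')\ge1$ on the other, *active*, pieces. We assign each breakpoint to one adjacent piece. Note that $x=\eta(x+sg;s)$ if and only if $g\in\partial J(x)$.

In both $\mathbb R^M$ and $\mathbb R^N$ we write $(u,v)=M^{-1}\sum_i u_iv_i$ and $\|u\|^2=(u,u)$. Matrix norms are operator norms. We put $\langle F\rangle=\alpha^{-1}\mathbb EF$, and $Z$ is an independent standard Gaussian variable. "Whp" means with probability tending to one as $N\to\infty$. By [23], $\|A\|\to1+\alpha^{-1/2}$ in probability.

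## 3. Approximate message passing algorithm

### 3.1 The iteration and its primal–dual form

Starting from $x^0$, $z^0=y-Ax^0$ and $s_0\ge1$, AMP is
$$\begin{aligned}R^t&=x^t+A^{\mathsf T}z^t,& x^{t+1}&=\eta(R^t;s_t),& b_t&=M^{-1}\textstyle\sum_i\eta'(R_i^t;s_t),\\ s_{t+1}&=1+s_tb_t,& z^{t+1}&=y-Ax^{t+1}+b_tz^t.\end{aligned}\tag{1}$$
Here $s_t$ is the quantity $1+V^{(t)}$ of [1]. The pseudocode there has $V^{(t)}/(1+V^{(t)})$ in place of $b_{t-1}=V^{(t)}/(1+V^{(t-1)})$. The two agree at a fixed point, and we use the indexing that density evolution requires.

With $v^t=z^t/s_t$, one step reads
$$x^+=\eta(x+s_tA^{\mathsf T}v;s_t),\qquad v^+=v+(y-Ax^+-v)/s_{t+1}.\tag{2}$$
Whatever $s_t$ and $s_{t+1}$ are, the fixed points of (2) are the pairs $(x,y-Ax)$ with $x$ stationary.

*Damping* by a factor $\gamma\in(0,1]$ replaces $(x^+,v^+)$ by $(1-\gamma)(x,v)+\gamma(x^+,v^+)$. The update of $s_t$ is unchanged, and $\gamma=1$ is the original algorithm.

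### 3.2 Macroscopic analysis: density evolution

Put $H_0=X^0-X$ and $\varsigma_0=s_0$. Let $(G_t)$ be a centred Gaussian sequence, independent of $(X,X^0)$, defined recursively by
$$\mathbb EG_uG_t=\sigma^2+\langle H_uH_t\rangle,\qquad H_{t+1}=\eta(X+G_t;\varsigma_t)-X,\qquad \varsigma_{t+1}=1+\varsigma_t\bar b_t,$$
where $\bar b_t=\langle\eta'(X+G_t;\varsigma_t)\rangle$. The pair $(\tau_t,\varsigma_t)$, with $\tau_t^2=\mathbb EG_t^2$, obeys the density evolution of [1]. We assume:

**(DE)** Every $\varsigma_t$ is below $s_{\max}$, and $(\tau_t,\varsigma_t)\to(\tau,s)$ with $s<s_{\max}$.

Write $H=\eta(X+\tau Z;s)-X$ and $\eta'=\eta'(X+\tau Z;s)$. The limit solves the replica symmetric (RS) equations
$$\tau^2=\sigma^2+\langle H^2\rangle,\qquad b:=\langle\eta'\rangle=1-1/s.\tag{3}$$
The AT condition of [1] is $\kappa:=\langle\eta'^2\rangle<1$.

We use the following known result.

**Fact (finitely many steps).** Form a fixed finite sequence of vectors from $x^\circ,x^0,w$ by multiplications by $A$ or $A^{\mathsf T}$ and by coordinatewise Lipschitz maps. The joint empirical laws of the vectors in $\mathbb R^N$, and of those in $\mathbb R^M$, converge in probability in the Wasserstein distance $W_2$. The limits do not depend on the law of the entries of $A$. For (1), the limit for $(x^\circ,x^0,(R^t-x^\circ)_t)$ is $(X,X^0,(G_t)_t)$. The limit for $(w-z^t)_t$ is centred Gaussian, independent of the noise, with covariance $\langle H_uH_t\rangle$.

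See [7, 9] for Gaussian entries, and [12, 13] for bounded entries and bounded data. Our setting follows by approximation. Indeed, by [23], a centred $L^2$ change of size $\epsilon$ in the entries changes $A$ by $O(\epsilon)$ in norm. The limit law of $R^t$ has a density bounded by $1/\sigma$. Hence $b_t\to\bar b_t$ and $s_t\to\varsigma_t$, by induction. For the same reason, and by truncation, the Fact also allows coordinatewise multiplication by $\eta'(R^t;s)$.

We need two consequences.

First, given the past, $H_{t+1}$ is a nonconstant function of a nondegenerate Gaussian variable. By induction, the Gram matrices of $(G_t)_{t\le T}$ and of the nonzero $(H_t)_{t\le T}$ are nonsingular.

Second, let $d_t=\langle(H_{t+1}-H_t)^2\rangle=\mathbb E(G_{t+1}-G_t)^2$. The Hermite expansion, with $1-c^k\le k(1-c)$ for $|c|\le1$, gives $d_{t+1}\le\kappa d_t+o(1)$. Thus
$$\kappa<1\quad\Longrightarrow\quad d_t\to0.\tag{4}$$

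### 3.3 Microscopic stability

Define
$$p=\langle\eta'ZH\rangle/\tau,\qquad q=\langle\eta'H^2\rangle/\tau^2,\qquad r=\langle\eta'(Z^2-1)\rangle,$$
$$\chi(\mu)=(\mu-p)^2+r(\mu-q).$$
In the variables $(\log\tau,\log s)$, density evolution has Jacobian $\begin{pmatrix}p&q-p\\ r&p-r\end{pmatrix}$, whose characteristic polynomial is $\chi$. Let $\mu_\pm$ be its roots, and put
$$\varrho_\gamma=\max\{1-\gamma+\gamma\sqrt\kappa,\ |1-\gamma+\gamma\mu_+|,\ |1-\gamma+\gamma\mu_-|\}.$$

**Theorem 1.** Assume (DE), $\kappa<1$ and $\operatorname{Re}\mu_\pm<1$. There are $c>0$ and a random vector $\hat x$ with the following properties.

1. Whp, $\hat x$ is the only stationary point, and the only minimizer of $\mathcal E$, in the ball $\|x-\hat x\|\le c$. The empirical law of $(x^\circ,\hat x)$ converges to the law of $(X,X+H)$, and $\|y-A\hat x\|\to\tau/s$, in probability.
2. Let $\varrho_\gamma<\varrho<1$. For every sufficiently large constant $T$ there is a constant $C$ such that AMP, damped by $\gamma$ from step $T$ on, satisfies whp
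$$\|x^t-\hat x\|\le C\varrho^t\qquad\text{for all }t\ge0.$$
If $\varrho_1<1$, this holds for (1) itself, and $\sup_{t\ge0}\big(|\|z^t\|-\tau_t|+|s_t-\varsigma_t|\big)\to0$ in probability.
3. For every $\gamma$, the Jacobian of the damped algorithm at $\hat x$ has spectral radius at most $\varrho_\gamma+o(1)$ whp. If $\chi(-m)<0$ for some $m>\sqrt\kappa$, then whp it has a real eigenvalue below $1-\gamma-\gamma m$.

If a coordinate lies on a breakpoint, the Jacobian is formed with the slope that the algorithm uses. Such ties almost surely do not occur when $(A,y)$ has a density. To see this, fix an assignment of pieces with at most $M$ active coordinates. Each active coordinate is then a nonconstant affine function of $y$, and the residual does not involve the inactive columns.

The AT condition is necessary for every matrix. Near a fixed point without ties, $s_t$ obeys the closed recursion
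$$s_{t+1}=1+M^{-1}\sum_{i\text{ active}}\big(1/s_t+J''(x_i)\big)^{-1}.\tag{5}$$
Its derivative is $\hat\kappa=M^{-1}\sum_i\eta'(R_i)^2$. A fixed point with $\hat\kappa>1$ is therefore unstable under any damping.

## 4. Stability analysis

### 4.1 Uniform linear response

Assume (DE) and $\kappa<1$. Fix a time $T$ and put $D^\circ=\operatorname{diag}\eta'(R^T;s)$. Let $L$ bound the slopes of $\eta(\cdot;s')$ for $s'$ near $s$. Let $\mathcal D_\delta$ be the set of diagonal matrices with entries in $[0,L]$ that differ from $D^\circ$ by more than $\delta$ in at most $\delta M$ places.

The linearized step $\Gamma(D)$ sends $(x,z)$ to
$$x'=D(x+A^{\mathsf T}z),\qquad z'=bz-Ax'.$$
Put $\Gamma_\gamma=(1-\gamma)I+\gamma\Gamma$. The next two estimates are proved in Appendices A and B.

**Proposition 1.** Let $\varrho>\varrho_\gamma$. There are $C_*,\delta,T_0$ such that, for each $T\ge T_0$, whp
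$$\big\|(\Gamma_\gamma(D_k)+\Delta_k)\cdots(\Gamma_\gamma(D_1)+\Delta_1)\big\|\le C_*\varrho^k$$
for all $k$, all $D_j\in\mathcal D_\delta$ and all matrices $\Delta_j$ with $\|\Delta_j\|\le\delta$.

**Proposition 2.** Let $m>\sqrt\kappa$ and $\chi(-m)<0$. There are $c,\delta,T_0$ such that, for each $T\ge T_0$, whp the matrix
$$\mathsf H_m(D)=(1+b/m)I-AD(m+D)^{-1}A^{\mathsf T}$$
has an eigenvalue below $-c$ for every $D\in\mathcal D_\delta$.

Whp, a fraction $O(\epsilon)$ of the coordinates of $R^T$ lies within $\epsilon$ of a breakpoint, with a constant independent of $T$. Chebyshev's inequality therefore gives the following.

**(O)** For each $\delta$ there is $\epsilon>0$, independent of $T$, such that whp the following holds. If $\|R-R^T\|$, $\|R'-R^T\|$ and $|s'-s|$ are at most $\epsilon$, then the slopes of $\eta(\cdot;s')$ at $R$ form a matrix in $\mathcal D_\delta$. So do its difference quotients between $R$ and $R'$.

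### 4.2 Proof of Theorem 1

Write $\xi=(x,sv)$. The symbol $o_T(1)$ denotes a quantity that is whp below any given $\epsilon$ once $T$ is large enough.

*Step 1: the fixed point.* Since $\operatorname{Re}\mu_\pm<1$, we can choose $\gamma$ and $\varrho$ with $\varrho_\gamma<\varrho<1$. By (O), there is $\epsilon_0>0$, independent of $T$, with the following property. Suppose that two states lie within $\epsilon_0$ of $\xi^T$, and that both step sizes in (2) lie within $\epsilon_0$ of $s$. Then the damped step multiplies the difference of the two states by a matrix $\Gamma_\gamma(D)+\Delta$ as in Proposition 1.

Let $\Psi$ be the damped step with both step sizes equal to $s$. By (4), $\|\Psi\xi^T-\xi^T\|=o_T(1)$. While the iterates of $\Psi$ stay in the ball,
$$\|\Psi^{k+1}\xi^T-\Psi^k\xi^T\|\le C_*\varrho^k\,o_T(1).$$
For large $T$ they therefore never leave it. They converge to a fixed point $\hat\xi=(\hat x,s(y-A\hat x))$ with $\|\hat\xi-\xi^T\|=o_T(1)$.

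Applying Proposition 1 to the difference of two fixed points shows that $\hat\xi$ is the only one in the ball. By (4), the points built from $T$ and from $T+1$ then coincide whp, so one $\hat\xi$ serves for all large $T$. This proves uniqueness of the stationary point and the limits in part 1.

Put $\hat g=A^{\mathsf T}(y-A\hat x)$ and $\hat R(s')=\hat x+s'\hat g$. Then $\|\hat R(s)-R^T\|=o_T(1)$.

*Step 2: minimality.* By Proposition 1, no $\Gamma(D)$ with $D\in\mathcal D_\delta$ has a real eigenvalue $\mu\ge1$. Let $D$ have positive entries. A null vector $x$ of the symmetric matrix
$$\mu D^{-1}-I+\mu(\mu-b)^{-1}A^{\mathsf T}A$$
would give the eigenvector $(x,-\mu(\mu-b)^{-1}Ax)$. This matrix is positive definite for large $\mu$, and hence also at $\mu=1$:
$$D^{-1}-I+sA^{\mathsf T}A\succ0.\tag{6}$$

Let $0<\|d\|\le c$ and $\beta_i=J(\hat x_i+d_i)-J(\hat x_i)-\hat g_id_i$. Call $i$ good if $|d_i|\le\epsilon^2$ and $\hat R_i(s)$ is at least $\epsilon$ away from every breakpoint. For small $\epsilon$ we have $\beta_i\ge(D_i^{-1}-1)d_i^2/(2s)$, where

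- $D_i=\eta'(\hat R_i(s);s)$ if $i$ is good and active;
- $D_i=\delta/2$ if $i$ is good and inactive, because then $|\hat g_i|\le\lambda-\epsilon/s$;
- $D_i=(1-s/s_{\max})^{-1}$ otherwise.

At most $O(\epsilon+c^2/\epsilon^4)M$ indices are not good. So $D\in\mathcal D_\delta$ for suitable $\epsilon$ and $c$. By (6),
$$\mathcal E(\hat x+d)-\mathcal E(\hat x)=\tfrac M2\|Ad\|^2+\sum_i\beta_i>0.$$

*Step 3: convergence.* Take $\gamma,\varrho$ as in part 2, and the corresponding $\epsilon_0$. Let the $j$th active piece have curvature $J''=c_j$ and mass $\pi_j=\langle\mathbf 1\{X+\tau Z\in\text{piece }j\}\rangle$. The function
$$\psi(s')=1+\sum_j\pi_j/(1/s'+c_j)$$
satisfies $\psi(s)=s$ and $\psi'(s)=\kappa$. Choose a small $\epsilon_1\le\epsilon_0$ and $\kappa_1<1$ such that $|\psi(s')-s|\le\kappa_1|s'-s|$ whenever $|s'-s|\le\epsilon_1$.

The piece of $\eta(\cdot;s')$ that contains $\hat R_i(s')$ does not depend on $s'$. Moreover, the distance of $\hat R_i(s')$ from the breakpoints changes by at most a factor of two over this range. Indeed, the map
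$$R\mapsto\eta(R;s)+(s'/s)(R-\eta(R;s))$$
sends breakpoints to breakpoints and has slopes close to one.

Suppose that $|s_t-s|\le\epsilon_1$ and $\|\xi^t-\hat\xi\|\le\epsilon_2$. Then $R^t$ has $(\pi_j+O(\sqrt{\epsilon_2}))M$ coordinates in piece $j$. For small $\epsilon_2$ it follows that
$$|s_{t+1}-s|\le\kappa_1\epsilon_1+O(\sqrt{\epsilon_2})\le\epsilon_1.$$
Take $T$ so large that $|s_T-s|\le\epsilon_1$ and $C_*\|\xi^T-\hat\xi\|\le\epsilon_2$ whp. Every step (2) fixes $\hat\xi$. Proposition 1 and induction therefore give, for all $t\ge T$,
$$|s_t-s|\le\epsilon_1,\qquad\|\xi^t-\hat\xi\|\le\epsilon_2\varrho^{t-T}.$$
The Fact covers $t\le T$. Since $\epsilon_1$ and $\epsilon_2$ can be arbitrarily small, both claims of part 2 follow.

*Step 4: the Jacobian.* By Step 3, the recursion (5) at $\hat x$ has a fixed point $\hat s\to s$, with derivative $\hat\kappa\to\kappa$. The Jacobian is block triangular. Its diagonal blocks are $\hat\kappa$ and $\Gamma_\gamma(\hat D)$, with $\hat b=1-1/\hat s$ in place of $b$. By (O), $\hat D\in\mathcal D_\delta$. Proposition 1 now bounds the spectral radius.

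If $\chi(-m)<0$, then $\mathsf H_m(\hat D)$, formed with $\hat b$, has a negative eigenvalue by Proposition 2. On the other hand, $\mathsf H_{m'}(\hat D)\succ0$ for large $m'$. So $\mathsf H_{m'}(\hat D)$ has a null vector $z$ for some $m'>m$. Then $(-(m'+\hat D)^{-1}\hat DA^{\mathsf T}z,\ z)$ is an eigenvector of $\Gamma(\hat D)$ with eigenvalue $-m'$. ∎

## 5. Phase diagram for SCAD

We return to the case $X=0$ of [1]. For any solution of (3) with $s<s_{\max}$, the start
$$x^0=\sqrt{\alpha(\tau^2-\sigma^2)}\,\mathbf 1,\qquad s_0=s$$
makes density evolution constant. Thus (DE) can always be arranged.

**Theorem 2.** Let $X=0$, and let $J$ be SCAD or $\ell_1$. Let $(\tau,s)$ solve (3), with $s<s_{\max}$ and $\kappa<1$. Then $\operatorname{Re}\mu_\pm<1$, so Theorem 1 applies from every start that satisfies (DE). Put $m=2/\gamma-1$.

1. If $r(m+q)<(m+p)^2$, then $\varrho_\gamma<1$, and AMP converges geometrically to $\hat x$ as in Theorem 1(2). This inequality holds for all small $\gamma$.
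2. If $r(m+q)>(m+p)^2$, then whp the Jacobian at $\hat x$ has an eigenvalue below $-1$.
3. For every $a>2$ and every sufficiently small $\alpha$, case 2 occurs with $\gamma=1$ for some $\lambda/\sigma$ with $\kappa<1$. The same holds for $\ell_1$.

*Proof.* Appendix C shows that $r>0$ and $q\le\kappa$. So every real root of $\chi$ is at most $q<1$. Cauchy–Schwarz gives $p^2\le q(r+b)$. Also $b\le\kappa$, since the nonzero slopes are at least one. Hence
$$\mu_+\mu_-=p^2-rq\le qb\le\kappa^2.$$
Non-real roots therefore lie inside the unit disc, and at most one root lies in $(-\infty,-1]$. It follows that $\varrho_\gamma<1$ when $\chi(-m)>0$. Parts 1 and 2 now follow from Theorem 1.

For part 3, fix $s\in(1,s_{\max})$ and let $\theta=s\lambda/\tau\to\infty$. Define $\alpha$ and $\sigma$ by (3). Then $\alpha\to0$ continuously, and $\sigma^2>0$ because $\langle H^2\rangle\le\tau\langle ZH\rangle=b\tau^2$. The region $|Z|>\theta(1+1/s)$ is exponentially negligible compared with $|Z|>\theta$. Thus
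$$\kappa\to b<1,\qquad p\to b,\qquad q\to0,\qquad r\sim b\theta^2\to\infty.\qquad∎$$

For illustration, take $\ell_1$ with $\alpha=0.1$ and $s=2$. Then $\kappa=p=0.5$, $q\approx0.130$ and $r\approx2.291$. This gives $\mu_-\approx-1.33$, well inside the RS phase.

## 6. Conclusion and discussion

The stability of AMP at finite size is governed by the AT parameter together with the two eigenvalues of density evolution. This holds for every entry law with a finite fourth moment. For SCAD in the model of [1], Theorem 2 and (5) show that the AT line is the exact limit of stabilization by damping. Without damping there is a second boundary, $r(1+q)=(1+p)^2$. It comes from perturbations aligned with the residual, which the assumption of uncorrelated perturbations omits.

For $\ell_1$, convexity makes $\hat x$ the unique global minimizer. For nonconvex penalties we have proved minimality only in a ball of macroscopic radius. We have not treated the boundary cases $\kappa=1$ and $\chi(-m)=0$. Convergence of the scalar density evolution from a general start remains a hypothesis.

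## Appendix A. Linear response for a Gaussian basis

Until the end of A.3, $A$ is Gaussian. A *mask* is a diagonal $0$–$1$ matrix $P$ with at most $\delta M$ zeros. For use in Appendix B we treat the masked step
$$\Gamma(D,P):\qquad x'=D(x+A^{\mathsf T}z),\qquad z'=P(bz-Ax').$$
We write $\approx$ for an error whose norm is whp below any given $\epsilon$, once $\delta$ is small and $T$ is large, uniformly over masks and $D\in\mathcal D_\delta$. Constants do not depend on $T$ or $\delta$.

### A.1 The free model

Put $h^t=x^t-x^\circ$ and $g^t=R^t-x^\circ$. With $z^{-1}=0$, the first $T$ steps reveal
$$Ah^t=w-z^t+b_{t-1}z^{t-1},\qquad A^{\mathsf T}z^t=g^t-h^t\qquad(t\le T).$$
Let $P_h$ and $P_z$ project onto the spans of the $h^t$ and of the $z^t$. Given this history, $A$ has the law of $\bar A+P_z^\perp\tilde AP_h^\perp$, where $\bar A=A-P_z^\perp AP_h^\perp$ is known and $\tilde A$ is an independent copy of $A$ [6, 7].

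Define $W_1h^t=w-z^t$ and $U_1z^t=g^t$, and let both maps vanish on the orthogonal complements. By the Fact and Gaussian integration by parts,
$$(w-z^u,z^t)=-(h^u,h^t)+o(1),\qquad(g^u,h^t)=b_{t-1}(z^u,z^{t-1})+o(1).$$
The limiting Gram matrices are nonsingular. Hence, in norm,
$$W_1^{\mathsf T}z^t=-h^t+o(1),\qquad W_1^{\mathsf T}W_1=P_h+o(1),\qquad\bar A=W_1+U_1^{\mathsf T}+o(1).$$

Let $\ell_{\mu i}$ be the creation operators on the full Fock space, so that $\ell_{\mu i}^*\ell_{\nu j}=\delta_{\mu\nu}\delta_{ij}$. With matrix units $E_{\mu i}$, set
$$W_0=M^{-1/2}\sum E_{\mu i}\otimes\ell_{\mu i},\qquad U_0=M^{-1/2}\sum E_{i\mu}\otimes\ell_{\mu i}.$$
Then $W_0+U_0^*$ is $\tilde A$ with its Gaussian entries replaced by free semicircular ones. For any square matrix $B$ of the appropriate size,
$$W_0^*BW_0=M^{-1}\operatorname{Tr}(B)\,I,\qquad U_0^*BU_0=M^{-1}\operatorname{Tr}(B)\,I.\tag{7}$$
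In particular, $BW_0$ and $BU_0$ are $o(1)$ when $B$ has bounded rank and norm. Put
$$\mathbf A=\bar A+P_z^\perp(W_0+U_0^*)P_h^\perp,\qquad W=W_1+W_0P_h^\perp,\qquad U=U_1+U_0P_z^\perp.$$

Let $e=z^T/\|z^T\|$, $f=h^T/\tau$ and $\Pi=I-ee^*$. Vectors and matrices are tensored with the identity of the Fock space. We claim that
$$\begin{gathered}\mathbf A\approx W+U^*,\qquad W^*W\approx I,\qquad W^*e\approx-f,\qquad\|DU\Pi\|\approx\sqrt\kappa,\\ U^*DU\approx bI+ree^*,\qquad U^*Df\approx pe,\qquad f^*Df\approx q.\end{gathered}\tag{8}$$
We also claim that, for coordinate projections $Q$ of rank at most $\delta M$,
$$QU,\ QW,\ Qe,\ Qf\ \approx\ 0.\tag{9}$$

The first three relations in (8) follow from the identities above.

For (9), use (7) for $W_0$ and $U_0$. The images of unit vectors under $W_1$ and $U_1$ have Gaussian limit laws of variance at most one. These laws, and those of $e$ and $f$, are uniformly square-integrable, uniformly in $T$. This proves (9), which reduces the rest of (8) to the case $D=D^\circ$.

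Let $\zeta$ be a unit vector in the range of $P_z$. The limit of $U_1\zeta$ is a standard Gaussian variable $G_\zeta$, independent of $X$, whose correlation with $Z=G_T/\tau_T$ is $(\zeta,e)$. For any function $F$ of $(X,Z)$,
$$\langle FG_\zeta^2\rangle=\langle F\rangle+\langle F(Z^2-1)\rangle(\zeta,e)^2,\qquad\langle FG_\zeta\rangle=\langle FZ\rangle(\zeta,e).$$
Apply these with $F=\eta'$, $\eta'^2$ and $\eta'H$, using (4) to replace $H_T$ by $H_{T+1}$. On the range of $P_z^\perp$, apply (7). The last relation in (8) is the definition of $q$. This proves (8).

### A.2 Triangular form

Run the unmasked step with $\mathbf A$ in place of $A$. Put $n=z+Wx$, $\theta=e^*z$ and $\nu=e^*n$. By (8),
$$\begin{aligned}R:=x+\mathbf A^*z&\approx Uz+W^*n,\\ n'\approx bz-U^*DR&\approx e(p\nu-r\theta)-U^*DW^*\Pi n,\\ z'&=n'-WDR.\end{aligned}$$
Let $\Lambda=\begin{pmatrix}p-r&p-q\\-r&p\end{pmatrix}$, whose characteristic polynomial is $\chi$. Up to errors that are arbitrarily small multiples of $\|(x,z)\|$, we obtain
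$$\begin{aligned}\|\Pi n'\|&\le\sqrt\kappa\,\|\Pi n\|,\\ \|(\theta',\nu')-\Lambda(\theta,\nu)\|&\le C\|\Pi n\|,\\ \|\Pi z'\|&\le\sqrt\kappa\,\|\Pi z\|+C\big(\|\Pi n\|+\|(\theta,\nu)\|\big),\\ \|x'\|&\le C\big(\|\Pi n\|+\|(\theta,\nu)\|+\|\Pi z\|\big).\end{aligned}\tag{10}$$
By (9), a mask replaces $(z',n')$ by approximately $(Pz',Pn')$, and $Pe\approx e$. So (10) also holds with masks.

Let $\bar\varrho>\varrho_\gamma$. Choose a Hilbert norm $|\cdot|$ on $\mathbb C^2$ in which $(1-\gamma)I+\gamma\Lambda$ has norm below $\bar\varrho$. For a small constant $\omega$, (10) shows that every damped free step has norm at most $\bar\varrho$ in the equivalent norm
$$\|\Pi n\|+\omega|(\theta,\nu)|+\omega^2\|\Pi z\|+\omega^3\|x\|.$$
A product of $k$ damped free steps therefore has norm at most $C\bar\varrho^k$.

### A.3 Return to the Gaussian matrix

We use [20, Theorem 2.2]. Let $Y$ be a self-adjoint $d\times d$ matrix with jointly Gaussian entries, and let $Y_{\rm free}$ be its free counterpart. Put $v^2=\|\operatorname{Cov}Y\|$ and $\sigma_Y^2=\|\mathbb E(Y-\mathbb EY)^2\|$. With probability at least $1-e^{-t^2}$, the Hausdorff distance between the two spectra is at most
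$$C\sqrt{v\sigma_Y}\,(\log d)^{3/4}+Cvt.$$

Let $\mathsf P$ be a fixed polynomial in $A$, $A^{\mathsf T}$ and matrices of bounded norm determined by the history. We claim that, given the history,
$$\|\mathsf P(A)\|\le\|\mathsf P(\mathbf A)\|+\epsilon\quad\text{with probability at least }1-e^{-cN},\tag{11}$$
where $c>0$ does not depend on $T$ or $\delta$.

To prove this, write $t-\mathsf P^*\mathsf P$ as the Schur complement of a block matrix that is affine in $A$ and $A^{\mathsf T}$. The complementary block can be taken unipotent, with bounded inverse. For $t\ge(\|\mathsf P(\mathbf A)\|+\epsilon)^2$, the free block matrix then has a bounded inverse. The self-adjoint dilation of the random block matrix has $v=O(N^{-1/2})$ and $\sigma_Y=O(1)$. Apply the theorem on a fine grid of $t$, up to an a priori bound for $\|\mathsf P(A)\|^2$. The block matrix is then invertible for all such $t$, which proves (11).

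For $\delta\le\epsilon$, every $D\in\mathcal D_\delta$ is within $\epsilon$ of a matrix obtained from $D^\circ$ by overwriting at most $\delta M$ entries with values from a finite grid. The number of these matrices, and of masks, is $e^{o_\delta(1)N}$. Thus, for small $\delta$, (11) holds whp simultaneously for all choices. Together with A.2, this gives the following.

**Lemma 1.** Let $A$ be Gaussian and $\bar\varrho>\varrho_\gamma$. There is $C_1$ such that for every $K$ there are $\delta$ and $T_0$ with the following property. For each $T\ge T_0$, whp every product of $k\le K$ damped masked steps has norm at most $C_1\bar\varrho^k$.

### A.4 Proof of Proposition 2

Put $\mu=-m$, $\Gamma=\Gamma(D^\circ)$ and $\xi_0=(0,e)$. In the free model, $\xi_0$ has $\Pi n=0$ and $(\theta,\nu)=(1,1)$. By (10), each $\Gamma^j\xi_0$ has $\Pi n\approx0$ and $(\theta,\nu)\approx\Lambda^j(1,1)$. Since $\chi(\Lambda)=0$, (10) also gives $\|\Gamma^j\chi(\Gamma)\xi_0\|\le C\kappa^{j/2}$, up to an error $\approx0$.

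Define the polynomial $\mathsf Q_k$ and the vector $\xi$ by
$$\mathsf Q_k(t)=\frac1{\mu-t}\Big(1-\frac{\chi(t)t^k}{\chi(\mu)\mu^k}\Big),\qquad\xi=(x,z)=\mathsf Q_k(\Gamma)\xi_0.$$
We have $\mathsf Q_{k+1}(t)-\mathsf Q_k(t)=\chi(t)t^k/(\chi(\mu)\mu^{k+1})$ and $\mathsf Q_k(\Lambda)=(\mu-\Lambda)^{-1}$. For each fixed $k$, up to errors $\approx0$ and with $C$ independent of $k$, it follows that
$$\|\xi\|\le C,\qquad\|(\mu-\Gamma)\xi-\xi_0\|\le C(\sqrt\kappa/m)^k,\qquad(e,z)=\frac{\mu-q}{\chi(\mu)}>0.\tag{12}$$

Along this trajectory $R\approx Uz-f\nu$, and $x$ is a linear combination of earlier vectors $D^\circ R$. So (9) gives $Q\mathbf A^*z\approx0$ for all coordinate projections $Q$ of rank at most $\delta M$.

By (11) and the union bound, these statements hold for Gaussian $A$. They involve only $W_2$-continuous functionals of empirical laws. By the Fact, they hold for every $A$ of Section 2.

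Eliminating $x$ from the second relation in (12) gives $\mu\mathsf H_m(D^\circ)z=e+O((\sqrt\kappa/m)^k)$, up to an error $\approx0$. For large $k$, therefore, $(z,\mathsf H_m(D^\circ)z)\le-c'$ with $c'>0$. The bound on $QA^{\mathsf T}z$ allows us to replace $D^\circ$ by any $D\in\mathcal D_\delta$. ∎

## Appendix B. Linear response for a general basis

Now $A$ is as in Section 2, and $A_{\rm G}$ denotes a Gaussian matrix. We split a perturbation into bounded and sparse parts and treat them by different methods.

### B.1 Bounded perturbations

**Lemma 2.** Fix $n$ and $B$. Let $\Theta$ be a set of tuples, independent of the matrices. Each tuple contains vectors $x_j\in[-B,B]^N$ and $z_j\in[-B,B]^M$, and *targets* $Y_j,Y_j'$ of norm at most $B$, for $j\le n$. With $\upsilon(u)=u^2/(1+u^2)$, put
$$F(A)=\inf_\Theta\frac1M\sum_j\Big[\sum_\mu\upsilon\big((Ax_j-Y_j)_\mu\big)+\sum_i\upsilon\big((A^{\mathsf T}z_j-Y'_j)_i\big)\Big].$$
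Then $\mathbb P(F(A_{\rm G})\le\epsilon)\ge\mathbb P(F(A)=0)-o(1)$ for every $\epsilon>0$.

*Proof.* When the matrix has bounded norm, replacing $\Theta$ by a net of size $e^{O(N)}$ changes $F$ by at most $\epsilon/8$. Next replace the minimum by $-(\beta M)^{-1}\log\sum e^{-\beta M(\cdot)}$. For a large constant $\beta$, this costs at most another $\epsilon/8$.

The first three derivatives of the resulting function in any matrix entry are $O(1/M)$, because $x_j$, $z_j$ and the derivatives of $\upsilon$ are bounded. Compose it with a smooth cutoff and exchange the $MN$ entries one at a time. The first two moments match, so the total change in expectation is $O(MN\cdot M^{-1}M^{-3/2})=o(1)$. ∎

Let $\|\xi^0\|\le1$, with entries bounded by $B$, and let $D_k\in\mathcal D_\delta$. Write $[u]_B$ for $u$ with the entries of modulus above $B$ set to zero. The *truncated trajectory* $\xi^k=(x^k,z^k)$ is defined by
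$$\tilde x=D_{k+1}[x^k+A^{\mathsf T}z^k]_B,\qquad\tilde z=[bz^k-A\tilde x]_B,\qquad\xi^{k+1}=(1-\gamma)\xi^k+\gamma(\tilde x,\tilde z).$$
In the first $K$ steps, each truncation removes at most $C_KM/B^2$ entries.

**Lemma 3.** Suppose that Lemma 1 holds with $K$, $4\delta$ and $T$. For every sufficiently large $B$, whp all truncated trajectories satisfy $\|\xi^k\|\le2C_1\bar\varrho^k$ for $k\le K$.

*Proof.* We encode both the AMP history and a violating trajectory in a set $\Theta$. Fix a small $\epsilon_1$ and condition on $x^\circ,x^0,w$. A tuple in $\Theta$ has two parts.

- *History.* It contains bounded vectors $h^t,z^t$ for $t\le T$, and targets for $Ah^t$ and $A^{\mathsf T}z^t$. With the targets in place of the matrix products, they satisfy (1), with coefficients $\varsigma_t,\bar b_t$, up to errors of norm $\epsilon_1$. The empirical law of each target is within $\epsilon_1$, in $W_2$, of its limit in the Fact. The tuple also contains a vector $R$ within $\epsilon_1$ of the resulting $R^T$.
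- *Perturbation.* It contains matrices $D_k$ in the class $\mathcal D_\delta$ centred at $\eta'(R;s)$, and a truncated trajectory, again with targets in place of the matrix products. Each truncation removes at most $\delta M/2$ entries, and the trajectory violates the claimed bound.

This set does not depend on the matrix. Suppose that a violation occurs for $A$. Clip the true AMP vectors at a sufficiently high constant level, and use the exact products as targets. By the Fact, this gives $F(A)=0$, apart from an event of vanishing probability.

By Lemma 2, with at least the same asymptotic probability, some tuple matches its targets for $A_{\rm G}$ to within $\epsilon$, outside at most $\epsilon M$ exceptional coordinates. Here $\epsilon>0$ is arbitrary. We show that this is whp impossible.

First, the history of the tuple is close in norm to the true AMP history of $A_{\rm G}$. This follows by induction on $t$. If a vector is close to the true iterate, then its product with $A_{\rm G}$ is close to the true product, which is uniformly square-integrable. The target is uniformly square-integrable up to $\epsilon_1$. The exceptional coordinates therefore contribute little to the difference. The final error tends to zero with $\epsilon_1$ and $\epsilon$. By (O), the $D_k$ then lie in $\mathcal D_{2\delta}$ for $A_{\rm G}$.

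Second, enlarge the removed sets by the exceptional coordinates. On the $x$ side, absorb these sets into $D_k$. On the $z$ side, regard them as masks. Since $\tilde x$ and $\tilde z$ have entries bounded by $LB$, the trajectory of the tuple is within $C_KB\sqrt\epsilon$ of a masked trajectory of $A_{\rm G}$. For small $\epsilon$, this contradicts Lemma 1. ∎

### B.2 Sparse perturbations

**Lemma 4.** There is $C_2$ such that for every $K$ there are $\delta$ and $T_0$ with the following property. For each $T\ge T_0$ there is $\delta'>0$ such that whp
$$\|\Gamma(D_k)\cdots\Gamma(D_1)\xi\|\le C_2\kappa^{k/2}\|v\|.$$
This holds for all $k\le K$, all $D_j\in\mathcal D_\delta$, all $v$ with at most $\delta'M$ nonzero entries, and $\xi$ equal to $(v,-Av)$, $(0,v)$ or $(v,0)$.

*Proof.* Since $\Gamma(D)(v,0)=(Dv,-ADv)$, the first two cases suffice. It is enough to prove the bound up to an additive error $\epsilon\|v\|$, with $\epsilon$ depending on $K$.

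*Reduction to bounded entries.* Realize each entry of $\sqrt MA$ as a function of a standard Gaussian variable. Approximate this function in $L^2$ by a bounded Lipschitz function of mean zero and variance one, and call the resulting matrix $A'$. By [23], we may replace $A$ by $A'$ in the $K$ linear steps. The history is still computed with $A$, so the choice of $A'$ depends on $K$ but not on $T$.

*Traces.* Consider a fixed polynomial in $A'$, $A'^{\mathsf T}$ and bounded deterministic diagonal matrices. By asymptotic freeness [24, Section 5.4], its normalized trace is within $o(1)$ of its value for $W_0+U_0^*$ in the vacuum state.

On the event $\|A'\|\le C$, this trace is $O(1/M)$-Lipschitz in the underlying Gaussian variables. On that event, deviations therefore have probability $e^{-cM^2}$. A net of size $e^{O(N)}$ makes the approximation uniform over all bounded diagonal matrices. Deleting $\delta'M$ rows or columns changes these traces by $O(\delta')$.

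The free values are explicit. We have $\operatorname{Tr}D_j/M\approx b$ and $\operatorname{Tr}D_j^2/M\approx\kappa$. Start either from $x=0$ with $z$ a vacuum vector, or from $(x,-W_0x)$ with $x$ a vacuum vector. Since $W_0^*$ and $U_0^*$ annihilate the vacuum, (7) shows that every step reads
$$x'\approx DU_0z,\qquad z'\approx-W_0x'.$$
Each step raises the tensor degree and multiplies $\|z\|^2$ by approximately $\kappa$. Hence, after $k\ge1$ steps, the propagator back to the starting component has normalized trace $\approx0$. The normalized squared Hilbert–Schmidt norm of the whole propagator is $O(\kappa^k)$.

*Cavity.* Let $S$ be a set of at most $\delta'M$ columns, or of at most $\delta'M$ rows. Run the recursion for $(h^t,z^t)$ with coefficients $\varsigma_t,\bar b_t$ and with the part $A_S$ of $A$ set to zero. The true iterates solve this recursion up to errors controlled by their own norms on $S$. By uniform square-integrability, the two runs are close at time $T$, uniformly in $S$, when $\delta'$ is small given $T$.

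By (O), $\mathcal D_\delta$ is then contained in the class $\mathcal D_{2\delta}$ of the cavity run. That class is independent of $A_S'$, and it has a net of size $e^{o_\delta(1)N}$ as in A.3.

Let $B$ have bounded norm and be independent of $A'_S$. The Hanson–Wright inequality [25], with a net of the unit sphere of $\mathbb R^S$, gives for a set of columns
$$\|A_S'^{\mathsf T}BA'_S-M^{-1}\operatorname{Tr}(B)I\|\le\epsilon',\tag{13}$$
except with probability $e^{-cM+O(|S|)}$. The same holds for $A_S'BA_S'^{\mathsf T}$ when $S$ is a set of rows. The constant $c$ does not depend on $T$ or $\delta$. For small $\delta$ and $\delta'$, (13) therefore holds simultaneously for all $S$, all net points, and all cavity propagators and their Gram matrices.

*Columns.* Let $v$ be supported on $S$. Compare the trajectory from $(v,-A'v)$ with the cavity trajectory from $(0,-A'v)$. The cavity $z$-component after $k$ steps is $-B_kA'v$, with $B_0=I$. The only discrepancy is the field on $S$, which equals
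$$v\mathbf 1_{\{k=0\}}-A_S'^{\mathsf T}B_kA_S'v.$$
By (13) and the trace computation, this is $\approx0$.

*Rows.* From $(0,v)$, the first step gives $x=D_1A_S'^{\mathsf T}v$. On $S$, the new $z$ is $bv-A_S'D_1A_S'^{\mathsf T}v\approx0$. Follow the cavity trajectory from there. Its later $x$-components have the form $B_k'A_S'^{\mathsf T}v$. The discrepancies are $A_S'B_k'A_S'^{\mathsf T}v$, which are again $\approx0$.

In both cases the full trajectory stays close to the cavity trajectory. By (13) for the Gram matrices, the latter has squared norm $O(\kappa^k)\|v\|^2$. ∎

### B.3 Proof of Proposition 1

Choose $\varrho_\gamma<\bar\varrho<\varrho$. Expand a product of damped steps into undamped products. The bound of Lemma 4 then becomes
$$C_2(1-\gamma+\gamma\sqrt\kappa)^k\|v\|\le C_2\bar\varrho^k\|v\|.$$

Choose the parameters in the order $K,\delta,T,\delta',B$, with $C_K/B^2\le\delta'$. Split a unit initial vector into its entries of modulus at most $B$ and a sparse remainder. Run the truncated trajectory from the first part.

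At step $k$, the truncation discards $\gamma(v,-Av)+\gamma(0,v')$, where $v$ and $v'$ have at most $\delta'M$ nonzero entries. By Lemma 3, their norms are at most $C\|\xi^k\|\le C\bar\varrho^k$. The true trajectory is the truncated one plus the propagated remainder and the propagated discarded terms. Lemmas 3 and 4 therefore give
$$\|\Gamma_\gamma(D_k)\cdots\Gamma_\gamma(D_1)\|\le C(k+1)\bar\varrho^k\qquad(k\le K),$$
with $C$ independent of $K$.

Fix $K$ such that $C(K+1)\bar\varrho^K\le\varrho^K/2$. Decrease $\delta$ so that the matrices $\Delta_j$ change a product of $K$ factors by at most $\varrho^K/2$. Cutting a long product into blocks of length $K$ completes the proof. ∎

## Appendix C. Two inequalities for SCAD

Let $X=0$, and let $\phi$ be the standard Gaussian density. We show that $r>0$ and $q\le\kappa$.

For $\ell_1$, with $\theta=s\lambda/\tau$, we have $r=2\theta\phi(\theta)/\alpha>0$ and $q\le p=b=\kappa$.

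For SCAD, put $t=\lambda/\tau$, $d=a-1-s>0$ and $u(z)=\eta(\tau z;s)/\tau$. The breakpoints of $u$ are $\theta_1=st$, $\theta_2=(s+1)t$ and $\theta_3=at$. Its successive slopes are $0$, $1$, $1+s/d$ and $1$. Since $\theta_3-\theta_2=dt$,
$$\frac\alpha2r=\theta_1\phi(\theta_1)+\frac sd\int_{\theta_2}^{\theta_3}(z^2-1)\phi\,dz\ge\theta_1\big(\phi(\theta_1)-\phi(\theta_2)\big)>0.$$

Put $\omega=(\theta_3^2-\theta_2^2)/2\le adt^2$. Integration by parts gives
$$\frac\alpha2(p-\kappa)=\frac{st}d\big[\phi(\theta_2)-a\phi(\theta_3)\big]\le st^3\phi(\theta_2)\,\frac{a(1-ae^{-\omega})_+}{\omega}.$$

On $[\theta_1,\theta_2]$ we have $z-u=st$ and $\phi\ge\phi(\theta_2)$. On $[\theta_2,\theta_3]$, write $z=\theta_2+dt\zeta$ with $0\le\zeta\le1$. There $u=t(1+(a-1)\zeta)$, $z-u=st(1-\zeta)$ and $\phi\ge\phi(\theta_2)e^{-\omega\zeta}$. Hence
$$\frac\alpha2(p-q)=\int_0^\infty uu'(z-u)\phi\,dz\ge st^3\phi(\theta_2)\,I,$$
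where
$$I=\frac12+(a-1)\int_0^1\big(1+(a-1)\zeta\big)(1-\zeta)e^{-\omega\zeta}d\zeta.$$

It remains to show that $I\ge a(1-ae^{-\omega})/\omega$. Put $j=a-2>0$. Evaluating the integral gives
$$\omega^3e^\omega\big[I-a(1-ae^{-\omega})/\omega\big]=c_0+c_1j+c_2j^2,$$
with
$$\begin{aligned}c_0&=(\omega^3/2-\omega^2-2)e^\omega+4\omega^2+2\omega+2,\\ c_1&=(\omega-4)e^\omega+4\omega^2+3\omega+4,\\ c_2&=(\omega-2)e^\omega+\omega^2+\omega+2.\end{aligned}$$
All Taylor coefficients of $c_2$ are nonnegative. So are those of $c_0$ and $c_1$ from order five on. Therefore, for $\omega>0$,
$$\frac{c_1}{\omega^2}\ge3-\frac\omega6+\frac{\omega^3}{120}>0,\qquad\frac{c_0}{\omega^2}\ge2-\frac{5\omega}6-\frac{\omega^2}{12}+\frac{\omega^3}{15}\ge\frac7{16}.$$
The last cubic attains its minimum at $\omega=5/2$. Thus $q\le\kappa$. ∎
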